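# Stochastic pth Roots of a Strictly Diagonally Dominant Transition Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton iterations used to compute short-period transition matrices converge to the principal $p$th root, but a transition matrix can have other stochastic roots. We show that if the diagonal entries of the $n\times n$ stochastic matrix $P$ exceed $1/2$, then every stochastic $p$th root has the form $X=WP^{1/p}$, where $W$ commutes with $P$ and is similar to the permutation matrix that marks the column maxima of $X$. With $n$ unrestricted, the constant $1/2$ cannot be lowered for any $p\ge2$. The proof uses an extension of the inertia theorem from the matrix sign function to the matrix sector function. Under the same dominance assumption, a stochastic root must be principal if none of its off-diagonal entries exceeds $1/2$, or if $p$ has no prime factor at most $n$. Moreover, among stochastic matrices with no off-diagonal entry above $1/2$, none has an $\infty$-norm residual smaller than that of the regularized principal root by more than a factor $4/(2\min_iP_{ii}-1)$. For nonderogatory $P$ with diagonal entries above $2/3$ we determine the largest possible number of stochastic $p$th roots, which never exceeds $3^{n/3}$.

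**Key words.** Matrix $p$th root, principal $p$th root, stochastic matrix, diagonal dominance, matrix sector function, inertia, permutation matrix, Markov model, regularization

**AMS subject classifications.** 15A16, 15A18, 15B51, 60J10, 65F60

## 1. Introduction.

A Markov chain observed once every $p$ steps reveals the $p$th power $P$ of its transition matrix. Recovering the chain means solving $X^p=P$ for a stochastic matrix $X$, that is, a nonnegative matrix with unit row sums. For general $P$ the solutions have little known structure. He and Gunn [10] treat matrices of orders 2 and 3, and Guerry [8] discusses existence and nonuniqueness of square roots. Higham and Lin [12] show that stochastic roots can be primary or nonprimary and that their number varies widely. Bausch and Cubitt [2] prove that it is NP-hard to decide whether a stochastic square root exists.

In what follows $n\ge2$ and $p\ge2$, the vector of ones is $e$, and inequalities between matrices hold entrywise. If $A$ has no eigenvalues on the closed negative real axis $\mathbb{R}^-$, then $A^\alpha$ denotes its principal power. In particular, $A^{1/p}$ is the only $p$th root whose eigenvalues satisfy $|\arg z|<\pi/p$ [11, Thm. 7.2]. Our concern is with $n\times n$ stochastic matrices that are strictly diagonally dominant,

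$$d:=\min_i P_{ii}>\tfrac12, \tag{1.1}$$

as is usual for credit rating matrices [13]. Some of our results need only the weaker condition

$$P_{ii}+P_{jj}>1\qquad\text{for all } i\ne j, \tag{1.2}$$

which allows one diagonal entry to be $1/2$ or less.

Two facts about (1.1) motivate this work. Guo and Higham [9, Sec. 4] observe that it makes their coupled Newton iteration converge to $P^{1/p}$ with no scaling or preprocessing. They also recall the theorem of Cuthbert [6] that such a $P$ has at most one generator; more precisely, the principal logarithm is the only candidate [1, Thm. 2.14]. In continuous time, then, nothing is lost by computing only the principal branch. What is lost in discrete time?

Cuthbert's theorem does not carry over as it stands, since every permutation matrix whose order divides $p$ is a stochastic $p$th root of $I$. We show that under (1.1) permutations account for all the possible choices of branch. The discrepancy between a root $X$ and the principal root is the matrix sector function [18]

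$$\operatorname{sect}_p(X)=X(X^p)^{-1/p},$$

and our main result is that this matrix is similar to a permutation matrix that can be read from the entries of $X$.

The closest precedent we know is asymptotic. Matrices whose eigenvalues are roots of unity arise as limits of stochastic $p$th roots, as $p\to\infty$, in Kingman's work on embeddability [15], and limits of stochastic roots are studied further by Joshi and Šmigoc [14]. Here $p$ is fixed, and the hypothesis involves neither $n$ nor $p$.

In Section 2 we attach a permutation to each stochastic root of a matrix satisfying (1.2), and show that it is the identity exactly when the root is principal. This also extends Cuthbert's theorem from (1.1) to (1.2). In Section 3 we prove an inertia theorem for sectors and deduce the main result. Section 4 counts the stochastic roots of a nonderogatory $P$ with $d>2/3$. Section 5 applies the theory to regularization of the principal root. Examples in Section 6 show that the constant in (1.1) is best possible and examine the other hypotheses. Conclusions are given in Section 7.

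## 2. The permutation carried by a stochastic root.

Let $m_j(B)=\max_iB_{ij}$. We call a stochastic matrix $B$ *separated* if

$$m_j(B)+m_l(B)>1\qquad\text{for all } j\ne l.$$

No row of a separated matrix can contain maximal entries of two different columns. As there are $n$ rows and $n$ columns, each column has exactly one maximal entry, and the positions of these entries form a permutation matrix $\Pi(B)$. We call it the *pattern* of $B$, and we associate with it the permutation $\sigma$ for which the $(i,\sigma(i))$ entries are 1. Permuting the rows or columns of $B$ permutes those of $\Pi(B)$ in the same way.

Condition (1.2) implies $P_{ij}\le1-P_{ii}<P_{jj}$ for $i\neq j$. It therefore says precisely that $P$ is separated with pattern $I$.

**LEMMA 2.1.** *If $B$ is separated with pattern $I$, then every eigenvalue of $B$ satisfies $|z-1|<1$.*

*Proof.* Write $b_i=B_{ii}$. By Brauer's theorem [5], for each eigenvalue $z$ there are $i\ne j$ with

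$$|z-b_i|\,|z-b_j|\le(1-b_i)(1-b_j).$$

The right-hand side is less than $b_ib_j$, because $b_i+b_j>1$. But $|z-1|\ge1$ would imply $|z-b_i|\ge b_i$ and $|z-b_j|\ge b_j$. □

Thus $P^{1/p}$ exists under (1.2), and the spectrum of $P$ lies in the convergence region of the unscaled Newton iteration [9, Thm. 2.7].

The first part of the next lemma is the classical fact that averaging cannot increase a maximum. Along a continuous semigroup of separated matrices, continuity would keep the pattern fixed. The second part takes the place of continuity in discrete time.

**LEMMA 2.2.** *Let $A$ and $B$ be stochastic and let $AB$ be separated.*

(a) *$m_j(B)\ge m_j(AB)$ for all $j$, and so $B$ is separated.*

(b) *If $A$ is also separated, then $\Pi(AB)=\Pi(A)\Pi(B)$.*

*Proof.* Each entry in column $j$ of $AB$ is a convex combination of the entries in column $j$ of $B$, which gives (a).

For (b), replace $A$ by $\Pi(A)^TA$ and $B$ by $B\Pi(B)^T$, so that both have pattern $I$. Put $C=AB$, $a_k=A_{kk}$, and $b_k=B_{kk}$. For $k\ne l$ we have $B_{kl}\le1-b_k$, while $B_{sl}\le b_l$ for every $s$. Hence

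$$C_{kl}\le a_k(1-b_k)+(1-a_k)b_l=b_l-a_k(b_k+b_l-1),\qquad k\ne l. \tag{2.1}$$

Suppose that the permutation $\sigma$ of $C$ is not the identity. Among the indices moved by $\sigma$, choose $l$ with $b_l$ smallest. Let $j=\sigma^{-1}(l)$ and $i=\sigma^{-1}(j)$. Both are moved, so $j\ne l$, $i\ne j$, and $b_i\ge b_l$. With $h=b_j+b_l-1>0$, (2.1) gives

$$C_{jl}\le b_l-a_jh,\qquad C_{ij}\le b_j-a_ih.$$

Therefore

$$m_l(C)+m_j(C)=C_{jl}+C_{ij}\le1+h-(a_i+a_j)h<1,$$

which contradicts the separation of $C$. □

We will use the standard representation

$$A^\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^\infty t^{\alpha-1}A(tI+A)^{-1}\,dt,\qquad 0<\alpha<1, \tag{2.2}$$

valid when $A$ has no eigenvalues on $\mathbb{R}^-$.

**LEMMA 2.3.** *Let the stochastic matrix $P$ satisfy* (1.2) *and let $0<\alpha<1$. Then $(P^\alpha)_{jj}>(P^\alpha)_{ij}$ for all $i\ne j$.*

*Proof.* For a real vector $g$ let $\operatorname{osc}(g)=\max_ig_i-\min_ig_i$. If $g$ is not constant, and is largest at index $a$ and smallest at index $b$, then

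$$(Pg)_a-(Pg)_b\ge(P_{aa}+P_{bb}-1)\operatorname{osc}(g)>0.$$

Hence $\operatorname{osc}((tI+P)g)>t\operatorname{osc}(g)$ for $t>0$. Taking $g=(tI+P)^{-1}e_j$, where $e_j$ is the $j$th unit vector, we obtain $t\operatorname{osc}(g)<1$. Column $j$ of $P(tI+P)^{-1}$ is $e_j-tg$, so its $j$th entry is strictly its largest. The result follows from (2.2). □

We can now describe all the intermediate powers of a stochastic root.

**THEOREM 2.4.** *Let the stochastic matrix $P$ satisfy* (1.2) *and let $X$ be a stochastic $p$th root of $P$. Then $X$ is separated, its pattern $\Pi$ satisfies $\Pi^p=I$, and*

$$X^k\ge\Pi^k\operatorname{diag}(P_{11},\dots,P_{nn})\ge d\,\Pi^k,\qquad k=0\colon p. \tag{2.3}$$

*Moreover, $X=P^{1/p}$ if and only if $\Pi=I$. In general $X^r=P^{r/p}$, where $r$ is the order of $\Pi$.*

*Proof.* Apply Lemma 2.2(a) to $P=X^{p-k}X^k$. It shows that $X^k$ is separated, with $m_j(X^k)\ge P_{jj}$, for $k=0\colon p$. Lemma 2.2(b) and induction then give $\Pi(X^k)=\Pi^k$ for these $k$. This proves (2.3), and $k=p$ gives $\Pi^p=I$.

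Suppose that $\Pi=I$ and let $\xi$ be an eigenvalue of $X$. By Lemma 2.1, $\operatorname{Re}\xi^k>0$ for $k=1\colon p$. In particular, $\theta=|\arg\xi|<\pi/2$. If $p\theta\ge\pi/2$, then the first $k$ with $k\theta\ge\pi/2$ has $k\theta<\pi$, so that $\operatorname{Re}\xi^k\le0$. Hence $\theta<\pi/(2p)$, and $X=P^{1/p}$.

Conversely, if $X=P^{1/p}$ then its column maxima are on the diagonal by Lemma 2.3, so $\Pi=I$.

Finally, $r$ divides $p$. If $r=p$ the last assertion is trivial. Otherwise $X^r$ is a stochastic $(p/r)$th root of $P$ with pattern $I$, so it is the principal one. □

**COROLLARY 2.5.** *Under the assumptions of Theorem 2.4, each of the following conditions implies $X=P^{1/p}$.*

(a) *No off-diagonal entry of $X$ exceeds $1/2$.*

(b) *Every prime factor of $p$ is greater than $n$.*

(c) *$\|\Sigma P-P\Sigma\|_\infty>2(1-d)^2/d$ for every permutation matrix $\Sigma\ne I$ with $\Sigma^p=I$.*

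*Proof.* Suppose that $\Pi\ne I$. At least two column maxima of $X$ are then off the diagonal, and their sum exceeds 1, so (a) fails. Next, $\Pi$ has a cycle whose length lies between 2 and $n$ and divides $p$, so (b) fails.

For (c), note that (1.2) implies $d>0$. By (2.3), $X=d\Pi+N_1$ and $P=dI+N_2$, where $N_i\ge0$ and $\|N_i\|_\infty=1-d$. From $XP=PX$ we obtain

$$d(\Pi P-P\Pi)=N_2N_1-N_1N_2,$$

so (c) fails with $\Sigma=\Pi$. □

Condition (a) is what a modeler expects of a short-period transition matrix. If $P$ satisfies (1.2) and $P^{1/p}$ has a negative entry, then no stochastic root of this kind exists, primary or nonprimary. Condition (b) is the weakest possible condition on $n$ and $p$ alone, as $P=I$ shows. Condition (c) says that a nonprincipal stochastic root requires an approximate symmetry among the states.

Recall that a generator is a matrix with nonnegative off-diagonal entries and zero row sums. Letting $p$ grow gives Cuthbert's conclusion under the weaker hypothesis.

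**COROLLARY 2.6.** *If $P=e^Q$ satisfies* (1.2)*, where $Q$ is a generator, then $Q$ is the principal logarithm of $P$.*

*Proof.* For large $p$ the stochastic matrix $e^{Q/p}$ is close to $I$, so it equals $P^{1/p}$ by Corollary 2.5(a). If $\mu$ is an eigenvalue of $Q$ and $p$ is large, then $|\operatorname{Im}\mu|/p=|\arg e^{\mu/p}|<\pi/p$. Hence $|\operatorname{Im}\mu|<\pi$. □

## 3. Location of the eigenvalues.

Suppose that $Y^p$ has no eigenvalues on $\mathbb{R}^-$. Then $W=\operatorname{sect}_p(Y)$ commutes with $Y$ and satisfies $W^p=I$, so it is diagonalizable. The multiplicity of a $p$th root of unity $\omega$ as an eigenvalue of $W$ is the number of eigenvalues of $Y$ in the open sector

$$\mathcal S_\omega=\{\,z\ne0:|\arg(z/\omega)|<\pi/p\,\}.$$

Theorem 2.4 restricts which sectors can contain eigenvalues of a stochastic root. We now find how many each contains.

### 3.1. An inertia theorem for sectors.

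We write $H\succ0$ when $H$ is Hermitian positive definite. The inertia theorem of Taussky [19] and of Ostrowski and Schneider [17] implies that if $U$ is a Hermitian unitary matrix and $UY+Y^*U\succ0$, then $\operatorname{sign}(Y)$ is similar to $U$. We need a version for every $p$. It rests on the next lemma, whose proof uses the integral familiar from the operator monotonicity of $t^\alpha$ [4, Chap. V].

**LEMMA 3.1.** *Let $B,G\in\mathbb{C}^{m\times m}$, where $B$ has no eigenvalues on $\mathbb{R}^-$, and let $0<\alpha<1$. If*

$$H_1=GB^\alpha+(B^\alpha)^*G^*\succ0,\qquad H_2=G^*B^{1-\alpha}+(B^{1-\alpha})^*G\succ0,$$

*then $G+G^*\succ0$.*

*Proof.* It suffices to prove, for every $G$, the identity

$$G+G^*=\frac{\sin\pi\alpha}{\pi}\int_0^\infty(tI+B^*)^{-1}\big(t^{1-\alpha}H_1+t^\alpha H_2\big)(tI+B)^{-1}\,dt, \tag{3.1}$$

since under the hypotheses the integrand is positive definite.

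Both sides are continuous in $B$, so we may assume that $B=T\operatorname{diag}(\lambda_i)T^{-1}$. Multiplying (3.1) by $T^*$ on the left and $T$ on the right, and replacing $G$ by $T^*GT$, reduces the problem to diagonal $B$.

Fix $i$ and $j$, and put $x=\lambda_j$, $y=\overline{\lambda_i}$, $g=G_{ij}$, and $h=(G^*)_{ij}$. Then

$$(H_1)_{ij}=gx^\alpha+hy^\alpha,\qquad (H_2)_{ij}=hx^{1-\alpha}+gy^{1-\alpha}.$$

The scalar case of (2.2) gives

$$\frac{\sin\pi\beta}{\pi}\int_0^\infty\frac{t^\beta\,dt}{(t+x)(t+y)}=\frac{x^\beta-y^\beta}{x-y},\qquad 0<\beta<1,\quad x\ne y.$$

Since $\sin\pi\alpha=\sin\pi(1-\alpha)$, the $(i,j)$ entry of the right-hand side of (3.1) is

$$\frac{(x^{1-\alpha}-y^{1-\alpha})(gx^\alpha+hy^\alpha)+(x^\alpha-y^\alpha)(hx^{1-\alpha}+gy^{1-\alpha})}{x-y}=g+h.$$

The case $x=y$ follows by continuity. □

**THEOREM 3.2.** *Let $U,Y\in\mathbb{C}^{n\times n}$, where $U$ is unitary and $U^p=I$. Suppose that*

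$$U^{-k}Y^k+(U^{-k}Y^k)^*\succ0,\qquad k=1\colon p-1. \tag{3.2}$$

*Then $Y^p$ has no eigenvalues on $\mathbb{R}^-$, and $\operatorname{sect}_p(Y)$ is similar to $U$.*

*Proof.* Let $Yf=\xi f$ with $f\ne0$, and put $c=f^*U^{-1}f$. Taking $k=1$ and $k=p-1$ in (3.2) shows that $c\xi$ and $\overline c\,\xi^{p-1}$ lie in the open right half-plane. Their product $|c|^2\xi^p$ is therefore not on $\mathbb{R}^-$, which proves the first assertion.

Let $A=Y^p$ and $W=YA^{-1/p}$. The eigenspaces of $W$ have dimensions summing to $n$, as do those of $U$. It is therefore enough to show that

$$\dim\operatorname{null}(W-\omega I)\le\dim\operatorname{null}(U-\omega I) \tag{3.3}$$

whenever $\omega^p=1$. Replacing $Y$ and $U$ by $\overline\omega Y$ and $\overline\omega U$ preserves (3.2) and replaces $W$ by $\overline\omega W$. So we may take $\omega=1$, and we may assume that $\operatorname{null}(W-I)\neq\{0\}$.

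Let the columns of $V$ be a basis for $\operatorname{null}(W-I)$. This subspace is invariant under $A$, so $AV=VB$ for a matrix $B$ with no eigenvalues on $\mathbb{R}^-$. Hence

$$Y^kV=A^{k/p}W^kV=VB^{k/p}.$$

Put $G_k=V^*U^{-k}V$, and note that $G_{p-k}=G_k^*$. For $1\le k\le p-1$ and $\alpha=k/p$,

$$V^*U^{-k}Y^kV=G_kB^\alpha,\qquad V^*U^{-(p-k)}Y^{p-k}V=G_k^*B^{1-\alpha}.$$

By (3.2) both matrices have positive definite Hermitian part, so Lemma 3.1 gives $G_k+G_k^*\succ0$. This also holds for $G_0=V^*V$.

The orthogonal projector onto $\operatorname{null}(U-I)$ is $E=p^{-1}\sum_{k=0}^{p-1}U^{-k}$, and

$$V^*EV=\frac1{2p}\sum_{k=0}^{p-1}(G_k+G_k^*)\succ0.$$

The rank of $E$ is thus at least the number of columns of $V$, which is (3.3). □

### 3.2. Application to stochastic roots.

Under (1.1), inequality (2.3) makes $\Pi^{-k}X^k$ diagonally dominant by rows. This does not imply (3.2), and the diagonal scaling that would repair a single $k$ need not commute with $\Pi$. The remedy is to scale $X$ by its stationary distribution while leaving $\Pi$ unscaled, and to apply Theorem 2.4 to the time-reversed chain as well.

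**LEMMA 3.3.** *Let $X$ be a stochastic matrix with positive entries such that $P=X^p$ satisfies* (1.1)*, and let $\Pi$ be its pattern. Let $w>0$ satisfy $w^TX=w^T$, and put $D=\operatorname{diag}(w_i)$ and $Y=D^{1/2}XD^{-1/2}$. Then for $k=0\colon p$ the eigenvalues of the symmetric part of $\Pi^{-k}Y^k$ are at least $2d-1$.*

*Proof.* The matrix $\widetilde X=D^{-1}X^TD$ is stochastic, and $\widetilde X^p=D^{-1}P^TD$ has the same diagonal as $P$. Hence Theorem 2.4 applies to both $X$ and $\widetilde X$. Let $\sigma$ and $\tau$ be their permutations.

We first show that $\tau=\sigma^{-1}$. Consider the matrix with entries

$$F_{ij}=w_iX_{ij}=w_j\widetilde X_{ji}.$$

Since $X_{i,\sigma(i)}\ge d>1/2$, the entry $F_{i,\sigma(i)}$ is strictly the largest in its row. So $\sigma$ is the unique permutation $\phi$ that maximizes $\sum_iF_{i,\phi(i)}$. Likewise $F_{\tau(j),j}$ is strictly the largest entry in its column, so $\tau^{-1}$ maximizes the same sum. Thus $\tau^{-1}=\sigma$.

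By (2.3), $X^k\ge d\,\Pi^k$ and $(\widetilde X^k)^T\ge d\,\Pi^k$. Since

$$(Y^k)_{ij}=(w_i/w_j)^{1/2}(X^k)_{ij}=\big((X^k)_{ij}(\widetilde X^k)_{ji}\big)^{1/2},$$

it follows that $Y^k\ge d\,\Pi^k$.

The positive vector $D^{1/2}e$ is fixed by both $Y$ and $Y^T$. The nonnegative matrix $Y^TY$ therefore has spectral radius 1, so $\|Y\|_2=1$. Thus $N=\Pi^{-k}Y^k$ satisfies $N\ge dI$ and $\|N\|_2\le1$. The symmetric matrix $(N+N^T)/2-dI$ is nonnegative and its largest eigenvalue is at most $1-d$. By the Perron–Frobenius theorem, its smallest eigenvalue is at least $-(1-d)$. □

Our main result follows. It makes no assumption about the Jordan structure or the irreducibility of $P$.

**THEOREM 3.4.** *Let $P$ be a stochastic matrix with $\min_iP_{ii}>1/2$, and let $X$ be a stochastic $p$th root of $P$, with pattern $\Pi$. Then*

$$X=WP^{1/p}=P^{1/p}W,$$

*where $W=\operatorname{sect}_p(X)$ is similar to $\Pi$. Equivalently, for each $p$th root of unity $\omega$, the number of eigenvalues of $X$ in $\mathcal S_\omega$, counted with multiplicity, equals the number of cycles of $\Pi$ whose length $\ell$ satisfies $\omega^\ell=1$.*

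*Proof.* If $X$ has positive entries, then Lemma 3.3 and Theorem 3.2, with $U=\Pi$, show that $\operatorname{sect}_p(Y)=D^{1/2}WD^{-1/2}$ is similar to $\Pi$.

In general, consider the positive stochastic matrix $X_\epsilon=(1-\epsilon)X+\epsilon ee^T/n$. For small $\epsilon>0$, its $p$th power satisfies (1.1) and its pattern is $\Pi$. By Lemma 2.1, $P$ has no eigenvalues on $\mathbb{R}^-$, so every eigenvalue of $X$ lies in one of the open sectors. Hence $X$ and $X_\epsilon$ have the same number of eigenvalues in each sector when $\epsilon$ is small. □

In particular, the number of eigenvalues at which $X$ takes the principal branch of the root is the number of cycles of $\Pi$, fixed points included.

The theorem has a form that does not mention Markov chains. Perron–Frobenius theory gives a cyclic structure to the eigenvalues of largest modulus of a nonnegative matrix. A large diagonal in some power gives a corresponding structure to the whole spectrum.

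**COROLLARY 3.5.** *If $X\ge0$ has spectral radius $\rho$ and $\min_i(X^p)_{ii}>\rho^p/2$, then $\operatorname{sect}_p(X)$ is defined and is similar to a permutation matrix.*

*Proof.* Let $c=\min_i(X^p)_{ii}$. The nonnegative matrix $X^p-cI$ has spectral radius $\rho^p-c<c$, so $X^p$ has no eigenvalues on $\mathbb{R}^-$. As in the last proof, a small perturbation lets us assume that $X$ is positive. If $v$ is its right Perron vector, then $\rho^{-1}\operatorname{diag}(v_i)^{-1}X\operatorname{diag}(v_i)$ is stochastic and its $p$th power satisfies (1.1). Now apply Theorem 3.4. □

## 4. The number of stochastic roots.

A nonsingular matrix with distinct eigenvalues has $p^n$ complex $p$th roots. We now find how many can be stochastic, under a somewhat stronger dominance condition. Define

$$a(n,p)=\max\{\,q_1\cdots q_s:\ \text{each } q_l \text{ is a prime dividing } p,\ \ q_1+\cdots+q_s\le n\,\},$$

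where primes may be repeated and the empty product is 1. Since $q\le3^{q/3}$ for every positive integer $q$, we have $a(n,p)\le3^{n/3}$. The counting step in the next proof is the standard one for abelian permutation groups; see Bercov and Moser [3].

**THEOREM 4.1.** *A nonderogatory stochastic matrix $P$ with $d>2/3$ has at most $a(n,p)$ stochastic $p$th roots. For all $n$ and $p$ this number is attained by stochastic matrices that have distinct eigenvalues and are arbitrarily close to $I$.*

*Proof.* Every root commutes with $P$ and so is a polynomial in $P$. Hence any two stochastic roots $X_1$ and $X_2$ commute. Let their patterns be $\Pi_1$ and $\Pi_2$.

*The patterns commute.* Put $A=\Pi_1^TX_1$ and $B=X_2\Pi_2^T$. These are stochastic matrices with diagonal entries at least $d$. In the notation of (2.1), $C=AB$ satisfies $C_{ll}\ge db_l$, and $C_{kl}\le b_l-d(d+b_l-1)$ for $k\ne l$. Therefore

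$$C_{ll}-C_{kl}\ge(2d-1)b_l-d(1-d)\ge d(3d-2)>0.$$

The column maxima of $X_1X_2$ thus occur exactly at the nonzero positions of $\Pi_1\Pi_2$. In the same way, those of $X_2X_1$ occur exactly at the nonzero positions of $\Pi_2\Pi_1$. Hence $\Pi_1\Pi_2=\Pi_2\Pi_1$.

*The pattern determines the root.* Suppose that $\Pi_1=\Pi_2=\Pi$ and $X_1\ne X_2$. The matrix $T=X_2^{-1}X_1$ satisfies $T^p=I$ and $T\ne I$. So $Tf=\omega f$ for some $p$th root of unity $\omega\ne1$ and some $f$ with $\|f\|_\infty=1$. The powers $\omega,\dots,\omega^p$ sum to zero, so one of them, $\omega^k$, has $|1-\omega^k|\ge1$. By (2.3), $X_i^k=d\,\Pi^k+N_i$ with $\|N_i\|_\infty=1-d$. The equation $X_1^kf=\omega^kX_2^kf$ now gives

$$d\le\|d(1-\omega^k)\Pi^kf\|_\infty=\|(\omega^kN_2-N_1)f\|_\infty\le2(1-d),$$

contrary to $d>2/3$.

*Counting.* The patterns generate an abelian permutation group $\Gamma$ in which every element has order dividing $p$, and there are at most $|\Gamma|$ stochastic roots. On an orbit of size $\ell$, the group $\Gamma$ induces a transitive abelian group, which has order $\ell$. By Cauchy's theorem every prime factor of $\ell$ divides $p$, and the sum of these factors, with multiplicity, is at most $\ell$. Since $|\Gamma|$ is at most the product of the orbit sizes, $|\Gamma|\le a(n,p)$.

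*Attainment.* Take primes $q_l$ that attain $a(n,p)$, and append terms $q_l=1$ until their sum is $n$. Let $C_l$ be the cyclic permutation matrix of order $q_l$. Define a block lower triangular stochastic matrix $S$ by

$$S_{ll}=\frac1l\,C_l\quad(l\ge1),\qquad S_{l1}=\frac{1-1/l}{q_1}\,ee^T\quad(l\ge2),$$

with all other blocks zero. Its eigenvalues are distinct, and it commutes with each of the $a(n,p)$ permutation matrices $\Sigma=\operatorname{diag}(C_l^{k_l})$. Let $X_0=(1-\epsilon)I+\epsilon S$. For small $\epsilon>0$ the matrix $P=X_0^p$ is close to $I$ and has distinct eigenvalues, and the matrices $\Sigma X_0$ are distinct stochastic $p$th roots of it. □

For a model with eight states that satisfies the hypotheses, there are at most 18 monthly roots ($p=12$), 16 weekly roots ($p=52$), and 5 daily roots ($p=365$).

## 5. An application to regularization.

When $P^{1/p}$ has negative entries, Kreinin and Sidelnikova [16] replace it by a nearest stochastic matrix. A more expensive approach is to minimize a norm of $X^p-P$ over stochastic $X$. This is a nonconvex problem, for which Durastante and Meini [7] develop Riemannian methods. Corollary 2.5 limits what can be gained by it in the $\infty$-norm.

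We call a stochastic matrix $\widehat X$ a *regularization* of $Z=P^{1/p}$ if $\widehat X_{ij}\le\max(Z_{ij},0)$ for all $i$ and $j$. Since $Ze=e$, the nearest stochastic matrix in the Frobenius norm is one example: its entries are $\max(Z_{ij}-\tau_i,0)$ with $\tau_i\ge0$. Setting the negative entries to zero and rescaling the rows gives another.

Every regularization is a nearest stochastic matrix to $Z$ in the $\infty$-norm. Indeed, suppose the negative entries in row $i$ of $Z$ sum to $-\nu_i$. That row is at distance at least $2\nu_i$ in the 1-norm from any probability vector, and at distance exactly $2\nu_i$ from row $i$ of $\widehat X$.

**THEOREM 5.1.** *Let the stochastic matrix $P$ satisfy* (1.1)*, let $\delta=2d-1$, and let $\widehat X$ be a regularization of $P^{1/p}$. Let $X$ be stochastic, and assume either that no off-diagonal entry of $X$ exceeds $1/2$ or that every prime factor of $p$ exceeds $n$. Put $\epsilon=\|X^p-P\|_\infty$. If $\epsilon<\delta$ then*

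$$\|X-P^{1/p}\|_\infty\le\delta^{1/p}-(\delta-\epsilon)^{1/p}. \tag{5.1}$$

*Whatever the value of $\epsilon$,*

$$\|\widehat X^p-P\|_\infty\le\frac4\delta\,\|X^p-P\|_\infty. \tag{5.2}$$

*Proof.* Write $P=dI+N$ and $X^p=P+\Delta$, so that $\|N\|_\infty=1-d$ and $\|\Delta\|_\infty=\epsilon$. Suppose that $\epsilon<\delta$. The rows of $\Delta$ sum to zero, so $|\Delta_{ii}|\le\epsilon/2$ and the diagonal entries of $X^p$ exceed $1/2$. Corollary 2.5, applied to $X^p$, shows that $X=(P+\Delta)^{1/p}$.

For $0<\alpha<1$ put $c_m=\binom{\alpha}{m}d^{\alpha-m}$. Then $(dI+M)^\alpha=\sum_{m\ge0}c_mM^m$ when $\|M\|_\infty<d$, and

$$\sum_{m\ge1}|c_m|x^m=d^\alpha-(d-x)^\alpha,\qquad 0\le x<d. \tag{5.3}$$

We have $1-d+\epsilon<d$ and

$$\|(N+\Delta)^m-N^m\|_\infty\le(1-d+\epsilon)^m-(1-d)^m.$$

Summing with $\alpha=1/p$ and using (5.3) gives (5.1).

If $\epsilon>\delta/2$ then (5.2) holds because its left-hand side is at most 2. So suppose that $u=\epsilon/\delta\le1/2$. By (5.1) and the minimal property of $\widehat X$,

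$$\|\widehat X-P^{1/p}\|_\infty\le1-(1-u)^{1/p}\le-\frac{\log(1-u)}p\le\frac{2u}p.$$

Equation (5.3) also gives $\|P^\alpha\|_\infty\le2d^\alpha-\delta^\alpha\le2$. Taking norms in

$$\widehat X^p-P=\sum_{k=0}^{p-1}\widehat X^{p-1-k}\big(\widehat X-P^{1/p}\big)P^{k/p}$$

yields $\|\widehat X^p-P\|_\infty\le4u$. □

The factor in (5.2) is independent of $n$ and $p$; for $d=0.9$ it is 5. Unlike a first order residual bound, (5.1) does not assume that $X$ is close to a root or that the location of its eigenvalues is known.

## 6. Examples.

**The constant 1/2.** Let $m\ge2$. Take an $m\times m$ permutation matrix $\Sigma$ and a real orthogonal matrix $R$ of the same order, with $\Sigma^p=R^p=I$. For $0<\epsilon<1$ put

$$K=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad L=I-K,\qquad M=(1-\epsilon)I+\frac\epsilon m ee^T,\qquad\eta=\frac\epsilon{2m},$$

and define

$$X=\Sigma M\otimes K+\eta R\otimes L.$$

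The rows of $X$ sum to 1, and its entries $\big((\Sigma M)_{ij}\pm\eta R_{ij}\big)/2$ lie strictly between 0 and $1/2$. The matrices $K$ and $L$ are complementary orthogonal projectors and $\Sigma$ commutes with $M$, so

$$P=X^p=M^p\otimes K+\eta^pI\otimes L.$$

This matrix is symmetric positive definite, and its diagonal entries are at least $(1-\epsilon)^p/2$, which is arbitrarily close to $1/2$. Its principal root is $M\otimes K+\eta I\otimes L$. Hence $\operatorname{sect}_p(X)=\Sigma\otimes K+R\otimes L$, which is similar to $\operatorname{diag}(\Sigma,R)$.

Now take $m=2p$, let $\Sigma$ consist of two cycles of length $p$, and let $R$ be the direct sum of $p$ plane rotations through $2\pi/p$. The eigenvalue 1 of $\operatorname{sect}_p(X)$ has multiplicity 2, while $e^{2\pi i/p}$ has multiplicity at least $p+2$. In a permutation matrix no eigenvalue occurs more often than the eigenvalue 1. So for every $p\ge2$, Theorem 3.4 becomes false if $1/2$ is replaced by any smaller constant.

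Taking instead $m=2$, $\Sigma=I$, and a single rotation gives a $4\times4$ nonprincipal stochastic root with every entry below $1/2$. Thus part (a) of Corollary 2.5 also fails just below the threshold, and so does part (b) when $p\ge5$ is prime.

**A stochastic root when the principal root is not stochastic.** For $1/2<d<1$ let

$$T=\begin{bmatrix}d&1-d&0\\0&d&1-d\\0&0&1\end{bmatrix},\qquad X=\begin{bmatrix}0&I_{3(p-1)}\\T&0\end{bmatrix}.$$

Then $X$ is a stochastic $p$th root of $P=\operatorname{diag}(T,\dots,T)$, and its pattern consists of three cycles of length $p$. With $\alpha=1/p$, strict concavity of $t^\alpha$ gives

$$(T^\alpha)_{13}=1-d^\alpha-\alpha d^{\alpha-1}(1-d)<0,$$

so $P^{1/p}$ is not stochastic. Nontrivial patterns therefore affect the existence of stochastic roots, however close $P$ is to $I$.

For $d$ near 1 any regularization $\widehat X$ is near $I$, so $\widehat X^p\ne P$ by Corollary 2.5(a). Hence (5.2) cannot be extended to all stochastic $X$ and all $p$.

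**The hypotheses of Theorem 4.1.** Let $n=3$, $p=2$, and $J=ee^T/3$, so that $a(n,p)=2$. If $\Sigma$ is a transposition and $0<s<1$, then $(1-s)J+s\Sigma$ is a positive stochastic square root of the derogatory matrix $J+s^2(I-J)$. Conjugating by small rotations about $e$ gives a continuum of such roots. So the theorem fails for derogatory matrices, even for $d$ near 1.

Next, let

$$R=\frac1{\sqrt3}\begin{bmatrix}1&-1&0\\-1&0&1\\0&1&-1\end{bmatrix},$$

for which $R^2=I-J$ and $RJ=JR=0$. For $0<s<1/\sqrt3$ and small $\epsilon>0$, the three matrices

$$J+s(I-J)+\epsilon R,\qquad J\pm\big(sR+\epsilon(I-J)\big)$$

are positive and stochastic, and they have the same square. This square has the distinct eigenvalues 1 and $(s\pm\epsilon)^2$, and its diagonal entries can be made arbitrarily close to $5/9$. The constant $2/3$ in Theorem 4.1 therefore cannot be replaced by one below $5/9$.

## 7. Conclusions.

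Strict diagonal dominance of a transition matrix was known to guarantee convergence of Newton's method to the principal $p$th root, and to rule out nonprincipal generators. We have shown that it also determines how any stochastic root is related to the principal one. The two differ by a commuting factor similar to a permutation matrix, and that permutation marks the largest entries of the root. If no single change of state has probability above $1/2$ in one short period, then the principal root is the only candidate. When it is not stochastic, its regularization has an $\infty$-norm residual within a factor $4/(2d-1)$ of that of any such transition matrix.

Two questions remain. We do not know whether the similarity in Theorem 3.4 holds under the pairwise condition (1.2). We also do not know the best constant in Theorem 4.1, which lies between $5/9$ and $2/3$.
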